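\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\II}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\J}{\mathcal J}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\HH}{\mathcal H^{\mathbf H}}
\newcommand{\HC}{\mathcal H^{\mathbf C}}
\newcommand{\FNN}{\mathcal F^{\mathbf{FNN}}_d}
\newcommand{\he}{\hat\eta_n}

\title{Classification with Deep Neural Networks and Logistic Loss:\\ Minimax Rates for All Losses at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
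\maketitle

\begin{abstract}
Zhang, Shi and Zhou showed that empirical logistic risk minimization over deep ReLU networks attains the minimax rate of the excess logistic risk, up to a logarithmic factor, when the conditional class probability is H\"older smooth or compositional. Their rate for the misclassification error is polynomially slower than the minimax rate. We construct one ReLU network of polynomial size, trained with the logistic loss and without tuning parameters, that is minimax optimal for \emph{every} loss function on every H\"older ball of radius greater than one. Optimality holds up to a constant that depends neither on the sample size nor on the loss, and the rate is an explicit modulus of the loss. The same network is optimal for every loss on sufficiently rich compositional classes of non-integer smoothness, where a different, multiscale modulus appears. On the other compositional classes of radius greater than one it is optimal for the logistic, misclassification, hinge, square, exponential and cost-sensitive losses, and within a fractional power of $\log n$ for all losses. The proofs rest on an oracle-type inequality that has no approximation term and on a bound for the cost of approximating a smooth function between two of its level sets. The network is trained by exponential weighting, which is not computationally efficient. Some change of estimator is needed: we show that the slow misclassification exponent of the original estimator is sharp.
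\end{abstract}

\noindent{\bf Keywords and phrases:} deep neural networks; binary classification; logistic loss; proper losses; minimax rates; adaptation

\section{Introduction}

The subject of this paper is binary classification by deep neural networks (DNNs) with ReLU activation that are trained with the logistic loss $\phi(t)=\log(1+\mathrm e^{-t})$. Let $\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a distribution $P$ on $[0,1]^d\times\{-1,1\}$, with marginal $P_X$ and conditional class probability $\eta(x)=P(\{1\}|x)$. A trained network $f$ supplies the estimate $1/(1+\mathrm e^{-f})$ of $\eta$. This estimate is then used for decisions that are judged by other criteria, such as the error rate or a cost-weighted error rate. We ask whether one network can be optimal for all such criteria.

By a \emph{loss} we mean a measurable function $\ell:\R\times\{-1,1\}\to[0,\infty)$ such that, for each $p\in(0,1)$, the function
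\[
z\mapsto L_\ell(p,z):=p\,\ell(z,1)+(1-p)\,\ell(z,-1)
\]
has a minimizer $z_\ell(p)$, chosen measurably in $p$. No convexity, continuity, symmetry or boundedness is assumed. Put $H_\ell(p):=\inf_zL_\ell(p,z)$ for $p\in[0,1]$. The \emph{excess $\ell$-risk} of $f:[0,1]^d\to\R$ is
\[
\mathcal E^\ell_P(f):=\int\big(L_\ell(\eta(x),f(x))-H_\ell(\eta(x))\big)\,\mathrm dP_X(x).
\]
The choice $\ell(z,y)=\phi(yz)$ gives the excess logistic risk $\mathcal E^\phi_P$. The choice $\ell(z,y)=\one\{y\ne\operatorname{sgn}z\}$, with $\operatorname{sgn}0=1$, gives the excess misclassification error $\mathcal E_P$. For both we take $z_\ell(p)=\logit p:=\log\frac p{1-p}$.

The main theorem of Zhang, Shi and Zhou \cite[Theorems 2.2 and 2.3]{ZSZ} assumes that $\eta$ is a composition of $q+1$ maps whose components are maxima or H\"older-$\beta$ functions of $d_*$ variables. Write
\begin{equation}\label{gamma}
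\gamma:=\frac{d_*}{\beta\,(1\wedge\beta)^q},
\end{equation}
which is $d/\beta$ for a H\"older ball. They prove that an empirical logistic risk minimizer $\hat f^{\mathbf{FNN}}_n$ over networks whose size is tuned to $\gamma$ satisfies
\begin{equation}\label{old}
\E\,\mathcal E^\phi_P(\hat f^{\mathbf{FNN}}_n)\lesssim\Big(\frac{(\log n)^5}n\Big)^{\frac1{1+\gamma}},\qquad
\E\,\mathcal E_P(\hat f^{\mathbf{FNN}}_n)\lesssim\Big(\frac{(\log n)^5}n\Big)^{\frac1{2+2\gamma}}.
\end{equation}
The first rate is optimal up to the logarithm. The second is not, as the minimax rate is $n^{-1/(2+\gamma)}$. The same authors later reached that rate, up to a logarithm, with a different network trained with the hinge loss \cite{ZSZ2}. As explained in \cite{ZSZ}, no calibration inequality can recover it from a bound on the logistic risk. One needs to know how the error is distributed over different magnitudes, and not only its average.

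Our contributions are the following.
\begin{itemize}
\item We define a ReLU network $\hat f_n$ that depends only on the sample, and prove an oracle-type inequality for it (Theorem \ref{oracle}). Whenever two small networks enclose $\eta$, errors larger than twice the distance between them contribute only a parametric amount to the logistic risk.
\item We bound the excess risk of the decisions derived from $\hat f_n$, for all losses at once.
\begin{itemize}
\item[$\circ$] On H\"older balls the bound is a constant times a modulus $\omega_n(\ell)$ (Theorem \ref{holder}).
\item[$\circ$] On compositional classes it is a constant times a multiscale modulus $\Omega_n(\ell)$ (Theorem \ref{comp}). In particular, the rates in \eqref{old} become $n^{-1/(1+\gamma)}$ and $n^{-1/(2+\gamma)}$ for one and the same network, which also adapts to the noise exponent.
\end{itemize}
\item We prove matching lower bounds for every loss, on H\"older balls and on rich compositional classes (Theorem \ref{lower}). They show that a compositional class can be strictly harder than a H\"older ball with the same $\gamma$ (Corollary \ref{examples}). We also show that the second exponent in \eqref{old} is sharp for $\hat f_n^{\mathbf{FNN}}$ (Theorem \ref{erm}).
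\end{itemize}

The rest of this section fixes notation. Section \ref{main} states the results, Section \ref{related} compares them with earlier work, and Section \ref{concl} concludes. Appendix \ref{appA} bounds the size of the network, Appendix \ref{appB} contains the approximation results, and Appendix \ref{appC} proves the results of Section \ref{main}.

\subsection{Conventions and Notations}

We write $\vee$ and $\wedge$ for maximum and minimum, $\sigma(t)=t\vee0$, and $\Pi(p;s,t)=s\vee(p\wedge t)$. Throughout, $X\sim P_X$ is independent of the sample. The symbols $\E$ and $\mathbb P$ refer to the sample and $X$ together, and inside them functions on $[0,1]^d$ are evaluated at $X$. The Bernoulli Kullback--Leibler divergence is
\begin{equation}\label{kl}
\kl(s,p)=s\log\frac sp+(1-s)\log\frac{1-s}{1-p}=\int_s^p\frac{u-s}{u(1-u)}\,\mathrm du .
\end{equation}
It satisfies $2(p-s)^2\le\kl(s,p)\le(p-s)^2/(p(1-p))$, and $\mathcal E_P^\phi(\logit g)=\int\kl(\eta,g)\,\mathrm dP_X$.

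The function classes are those of \cite{ZSZ}. With $k=\lceil\beta\rceil-1$, the H\"older ball $\mathcal B^\beta_r([0,1]^m)$ consists of the $C^k$ functions $g$ with
\[
\max_{|\alpha|\le k}\|\mathrm D^\alpha g\|_\infty+\max_{|\alpha|=k}\sup_{x\ne x'}\frac{|\mathrm D^\alpha g(x)-\mathrm D^\alpha g(x')|}{\|x-x'\|_2^{\beta-k}}\le r .
\]
Let $q\ge0$ and $K,d_\star,d_*\ge1$ be integers with $d_*\le d$, and with $d_*\le K$ if $q\geq1$. The class $\mathcal G=\mathcal G_d^{\mathbf{CHOM}}(q,K,d_\star,d_*,\beta,r)$ consists of the compositions $h_q\circ\dots\circ h_0$ of the following kind. The map $h_0$ is defined on $[0,1]^d$ and the others on $[0,1]^K$. The map $h_q$ is real-valued and the others take values in $[0,1]^K$. Each component of each $h_i$ is either the maximum of at most $d_\star$ of its variables, or a function in $\mathcal B_r^\beta([0,1]^{d_*})$ of $d_*$ of its variables.

We write $\HC$ for the set of all $P$ whose $\eta$ agrees $P_X$-a.s.\ with a member of $\mathcal G$, and we identify $\eta$ with that member. The set $\HH$ is defined in the same way from $\mathcal B_r^\beta([0,1]^d)$, and for it $\gamma=d/\beta$. The marginal $P_X$ is arbitrary in both.

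Unless stated otherwise, the positive constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $(q,d_\star,d_*,\beta,r)$, or on $(d,\beta,r)$ in statements about H\"older balls. They never depend on $n$, $P$ or $\ell$, and they may change from line to line. Auxiliary letters are local to each proof.

\subsection{Spaces of Fully Connected Neural Networks}

A network with $L$ hidden layers is a map
\begin{equation}\label{net}
x\mapsto W_L\sigma_{v_L}W_{L-1}\cdots W_1\sigma_{v_1}W_0x,\qquad \sigma_v(y)=\sigma(y-v).
\end{equation}
As in \cite{ZSZ}, $\FNN(G,N,S,B,F)$ is the set of real-valued networks on $\R^d$ with depth at most $G$, width at most $N$, at most $S$ nonzero parameters, parameters bounded by $B$, and values bounded by $F$ on $[0,1]^d$.

Our estimator is assembled from small networks with two outputs. Put
\[
\tau:=\frac1{n+2},\qquad \II:=[\tau/2,1-\tau/2].
\]
A \emph{block} $b$ of depth $L\geq1$ and width $N\geq 1$ selects $N$ coordinates of $(x,\tau)\in\R^{d+1}$, with repetitions allowed. It feeds them to a network \eqref{net} with $L$ hidden layers of width $N$, all parameters in $\{0,\pm\frac12,\pm1\}$, and two outputs $b^-(x),b^+(x)$. Its \emph{description length} is
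\[
\kappa(b):=(L+N)\log2+N\log(d+1)+\big(LN(N+1)+2N\big)\log5 .
\]
Counting the blocks of each depth and width gives $\sum_b\mathrm e^{-\kappa(b)}=1$. A block acts on a predicted probability $p$ by clipping it:
\[
T_b(x,p):=\Pi\big(\Pi(p;b^-(x),b^+(x));0,1\big).
\]

\subsection{Glossary}

\begin{center}
\begin{tabular}{lll}
\hline
Symbol&Meaning&Definition\\\hline
$\gamma$, $\theta$&Complexity exponent, and $\theta=2/(2+\gamma)$&Eq.\ \eqref{gamma}\\
$\HH$, $\HC$&H\"older and compositional models&Section 1.1\\
$T_b$, $\kappa(b)$&Action and description length of a block&Section 1.2\\
$\hat f_n$, $\he$&The network and its probability estimate&Eq.\ \eqref{final}\\
$\J_\ell(I)$, $\rho(I)$&Jensen gap and statistical size of an interval&Eq.\ \eqref{gap}\\
$\omega_n(\ell)$, $\Omega_n(\ell)$&Single-scale and multiscale moduli&Eqs.\ \eqref{omega}, \eqref{Omega}\\
$\mathfrak R_n$, $\mathfrak M_n$&Worst-case risk of the network, minimax risk&Eq.\ \eqref{risks}\\\hline
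\end{tabular}
\end{center}

\section{Main Results}\label{main}

Upper bounds are stated in Subsection \ref{sub:up} and lower bounds in Subsection \ref{sub:low}.

\subsection{Main Upper Bounds}\label{sub:up}

We begin with the estimator. Let $\mathcal D_n$ consist of the finitely many blocks with $\kappa(b)\le\kappa_n:=(n+1)\log(2/\tau)$, together with a symbol $\circ$ for which $T_\circ(x,p)=p$. Give each block in $\mathcal D_n$ the weight $w_1(b)=\mathrm e^{-\kappa(b)}$, and give $\circ$ the remaining mass, which is positive. For $i=1,\dots,n+1$, let $p_i(x)$ be the solution of
\begin{equation}\label{fix}
p=\frac\tau2+(1-\tau)\sum_{b\in\mathcal D_n}w_i(b)\,T_b(x,p).
\end{equation}
The right side is a contraction from $[0,1]$ into $\II$, so the solution is unique and lies in $\II$. On seeing $(X_i,Y_i)$, charge each $b$ the logistic loss of its clipped prediction:
\begin{equation}\label{update}
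w_{i+1}(b)=\frac{w_i(b)}{Z_i}\exp\Big(-\phi\big(Y_i\logit T_b(X_i,p_i(X_i))\big)\Big).
\end{equation}
Here $\phi(\infty)=0$, $\phi(-\infty)=\infty$, and $Z_i>0$ makes the weights sum to one. Put $\bar\eta_n=\frac1{n+1}\sum_{i=1}^{n+1}p_i$. Theorem \ref{size} turns $\bar\eta_n$ into a network $\hat f_n\in\FNN(G,N,S,1,\log(2n+3))$, with $G,N,S$ polynomial in $n$ and $d$, such that
\begin{equation}\label{final}
\he:=\frac1{1+\mathrm e^{-\hat f_n}}\in\II\quad\text{and}\quad|\he-\bar\eta_n|\le\frac{\tau^2}2\qquad\text{on }[0,1]^d .
\end{equation}
This network is the estimator in all our upper bounds. It uses no knowledge of the model or of the loss by which it will be judged.

\begin{thm}\label{oracle}
Let $P$ be any distribution, $b$ any block, and $\psi:[0,1]^d\times\II\to\R$ a bounded measurable function. Suppose that for $P_X$-almost all $x$ the function $\psi(x,\cdot)$ is convex and $(2/\tau)$-Lipschitz, and that
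\[
\psi(x,p)\le\kl(\eta(x),p)-\kl(\eta(x),T_b(x,p))\qquad\text{for all }p\in\II.
\]
Then
\begin{equation}\label{or1}
\E\,\psi(X,\he(X))\le\frac{\kappa(b)+2}{n+1}.
\end{equation}
In particular, every block with $b^-\le\eta\le b^+$ $P_X$-a.s.\ satisfies
\begin{equation}\label{or2}
\E\Big[\kl(\eta,\he)\,\one\big\{|\he-\eta|\ge2(b^+-b^-)\big\}\Big]\le\frac{2\kappa(b)+4}{n+1}.
\end{equation}
\end{thm}

For $b^-=b^+$, inequality \eqref{or1} is an oracle inequality of the usual kind, with leading constant one. Inequality \eqref{or2} has no approximation term, and it holds for coarse and fine blocks at the same time. It therefore controls errors of each magnitude separately.

To state the rates we need two moduli. An \emph{interval} will always be a set $I=[m-h,m+h]\subset[0,1]$ with $h>0$. It has length $|I|=2h$, and it has \emph{scale} $i$ if $2^{-i-1}<|I|\le2^{-i}$. Define
\begin{equation}\label{gap}
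\J_\ell(I):=2H_\ell(m)-H_\ell(m-h)-H_\ell(m+h),\qquad \rho(I):=n\,|I|^\gamma\,\J_\phi(I).
\end{equation}
The Jensen gap $\J_\ell(I)$ is the cost of not knowing which endpoint of $I$ is the true probability. The number $\rho(I)$ measures how well the sample separates the endpoints when it is spread over $|I|^{-\gamma}$ locations. Put
\begin{align}
\omega_n(\ell)&:=\sup\{\J_\ell(I):\rho(I)\le1\},\label{omega}\\
\Omega_n(\ell)&:=\sup\Big\{\sum_i\mu_i\J_\ell(I_i):\ I_i\text{ has scale }i,\ \ \mu_i\ge0,\ \ \sum_i\mu_i\le1,\ \ \mu_i\rho(I_i)\le1\Big\},\label{Omega}
\end{align}
where $i$ runs over a finite set of nonnegative integers. Lemma \ref{moduli} shows that
\begin{equation}\label{compare}
\omega_n(\ell)\le\Omega_n(\ell)\le C(\log2n)^{\theta}\,\omega_n(\ell),\qquad\theta:=\frac2{2+\gamma}.
\end{equation}
For a model $\mathcal H$, let
\begin{equation}\label{risks}
\mathfrak R_n(\ell,\mathcal H):=\sup_{P\in\mathcal H}\E\,\mathcal E^\ell_P(z_\ell\circ\he),\qquad
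\mathfrak M_n(\ell,\mathcal H):=\inf_{\hat g_n}\sup_{P\in\mathcal H}\E\,\mathcal E^\ell_P(\hat g_n).
\end{equation}
The infimum is over all estimators, including those designed for $\ell$ and $\mathcal H$.

\begin{thm}\label{holder}
For every $n\geq 1$ and every loss $\ell$,
\begin{equation}\label{h1}
\mathfrak R_n(\ell,\HH)\le C\,\omega_n(\ell).
\end{equation}
Moreover, for every $P\in\HH$ and $\lambda>0$,
\begin{equation}\label{h2}
\mathbb P\Big(n\,|\he-\eta|^{2+\gamma}>\lambda\big(\eta(1-\eta)+|\he-\eta|\big)\Big)\le\frac C\lambda .
\end{equation}
\end{thm}

Inequality \eqref{h2} is the reason for \eqref{h1}. To prove it we apply \eqref{or2} once for each band $\{a\le\eta\le2a\}$, with a block that is narrow only on that band. There are about $\log n$ bands. No logarithm appears in the sum, because the description length of each block is governed by the volume of a slightly larger band (Theorem \ref{band}), and these volumes have a bounded sum.

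\begin{thm}\label{comp}
For every $n\geq1$ and every loss $\ell$,
\begin{equation}\label{c1}
\mathfrak R_n(\ell,\HC)\le C\log(2d)\,\Omega_n(\ell).
\end{equation}
Moreover, every $P\in\HC$ satisfies
\begin{align}
\E\big[\kl(\eta,\he)\one\{|\he-\eta|>t\}\big]&\le C\,\frac{t^{-\gamma}+\log 2d}n\qquad\text{for all }t\in(0,1],\label{c2}\\
\E\,\mathcal E_P^\phi(\hat f_n)&\le C\Big(n^{-\frac1{1+\gamma}}+\frac{\log2d}n\Big).\label{c3}
\end{align}
If also $P_X(|2\eta-1|\le t)\le c_1t^s$ for $0<t\le t_1$, where $s\in[0,\infty]$, then
\begin{equation}\label{c4}
\E\,\mathcal E_P(\hat f_n)\le C'\Big(n^{-\frac{s+1}{s+2+\gamma}}+\Big(\frac{\log2d}n\Big)^{\frac{s+1}{s+2}}\Big).
\end{equation}
Here $C'$ depends in addition on $(c_1,t_1)$, and both fractions in the exponents equal $1$ when $s=\infty$.
\end{thm}

Every $P$ satisfies the noise condition with $s=0$ and $c_1=t_1=1$. Thus \eqref{c3} and \eqref{c4} improve both bounds in \eqref{old} under the assumptions of \cite{ZSZ}. For $\gamma=1$, for example, the misclassification rate improves from about $n^{-1/4}$ to $n^{-1/3}$.

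\subsection{Main Lower Bounds}\label{sub:low}

Call the compositional model \emph{rich} if
\[
\beta\notin\Z,\qquad r\ge3,\qquad d_*\ge2,\qquad \min\{q,\,K,\,d-d_*\}\ge2\lceil\beta\rceil+3 .
\]

\begin{thm}\label{lower}
Let $n\geq1$ and let $\ell$ be any loss.
\begin{enumerate}
\item[(1)] If $r>1$, then $\mathfrak M_n(\ell,\HH)\ge c\,\omega_n(\ell)$ and $\mathfrak M_n(\ell,\HC)\ge c\,\omega_n(\ell)$.
\item[(2)] If $\HC$ is rich, then $\mathfrak M_n(\ell,\HC)\ge c\,\Omega_n(\ell)$.
\end{enumerate}
\end{thm}

Together with Theorems \ref{holder} and \ref{comp}, this gives our main conclusion. With constants that may depend on $d$, but uniformly in $n$ and $\ell$,
\[
\begin{aligned}
\mathfrak R_n(\ell,\HH)&\asymp\mathfrak M_n(\ell,\HH)\asymp\omega_n(\ell)&&\text{if }r>1,\\
\mathfrak R_n(\ell,\HC)&\asymp\mathfrak M_n(\ell,\HC)\asymp\Omega_n(\ell)&&\text{if $\HC$ is rich}.
\end{aligned}
\]
For the other compositional models with $r>1$, the upper and lower bounds differ by at most the factor $(\log2n)^\theta$ in \eqref{compare}. For the familiar losses they agree, as the next result shows. Let $\nu_\ell:=-H_\ell''$, which is a nonnegative measure on $(0,1)$ because $H_\ell$ is concave.

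\begin{cor}\label{examples}
Let $r>1$, $n\geq2$, and let $\mathcal H$ be $\HH$ or $\HC$. Then $\mathfrak R_n(\ell,\mathcal H)$ and $\mathfrak M_n(\ell,\mathcal H)$ both have the following order, with constants that may also depend on $d$ and $\alpha$.
\begin{enumerate}
\item[(1)] If $\nu_\ell$ is the unit mass at $p_0$ and $v=p_0(1-p_0)$, the order is $v\wedge(v/n)^{1/(2+\gamma)}$.
\item[(2)] If $\nu_\ell$ has density $(u(1-u))^{-\alpha}$ with $\alpha\in[0,2)\setminus\{\theta\}$, the order is $n^{-\theta}\vee n^{-(2-\alpha)/(1+\gamma)}$.
\item[(3)] If $\nu_\ell$ has density $(u(1-u))^{-\theta}$, the order is $n^{-\theta}$ on $\HH$, and $(\log n/n)^\theta$ on a rich $\HC$.
\end{enumerate}
\end{cor}

Case (1) is the cost-sensitive loss that charges $p_0$ for a false positive and $1-p_0$ for a false negative. Up to a multiple of $\nu_\ell$, the corollary contains these examples.
\begin{center}
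\begin{tabular}{lll}
\hline
Loss&Case&Minimax rate, attained from $\hat f_n$\\\hline
Misclassification, hinge&$p_0=1/2$&$n^{-1/(2+\gamma)}$\\
Square&$\alpha=0$&$n^{-2/(2+\gamma)}$\\
Logistic&$\alpha=1$&$n^{-1/(1+\gamma)}$\\
Exponential&$\alpha=3/2$&$n^{-1/(2+2\gamma)}$\\\hline
\end{tabular}
\end{center}
Case (3) shows that $\gamma$ alone does not determine the minimax rate. A composition can hide the coarse features of an inner function while exposing its fine ones, so the difficulties at different scales add up.

Our last result explains why we did not keep the estimator of \cite{ZSZ}.

\begin{thm}\label{erm}
Let $r\ge1$. Let $\hat f_n^{\mathbf{FNN}}$ be any empirical logistic risk minimizer over $\FNN(G,N,S,B,F)$, where, as in \cite[Theorem 2.3]{ZSZ},
\[
G\asymp\log n,\quad N\asymp\big(n/(\log n)^5\big)^{\gamma/(1+\gamma)},\quad S\asymp N\log n,\quad B\ge1,\quad F\asymp\log n .
\]
Then, for $\mathcal H=\HH$ or $\HC$,
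\[
\liminf_{n\to\infty}\ n^{\frac1{2+2\gamma}}(\log n)^{5/2}\sup_{P\in\mathcal H}\E\,\mathcal E_P(\hat f_n^{\mathbf{FNN}})>0 .
\]
\end{thm}

\section{Discussions on Related Work}\label{related}

We first compare with results for a single loss. Besides \cite{ZSZ}, networks trained with the cross entropy are analyzed by Bos and Schmidt-Hieber \cite{BS} in a truncated Kullback--Leibler risk, and by Yara and Terada \cite{YT} in Hellinger distance. These rates contain logarithmic factors. Bilodeau, Foster and Roy \cite{BFR} bound the minimax regret under the logarithmic loss by $O(n^{\gamma/(1+\gamma)})$ for classes with entropy $t^{-\gamma}$. After averaging, this gives the rate in \eqref{c3} for a procedure that depends on the class. Zhang, Shi and Zhou \cite{ZSZ2} identify $n^{-(s+1)/(s+2+\gamma)}$ as the minimax misclassification rate on compositional classes. They attain it with a specially constructed estimator and, up to a logarithm, with networks trained with the hinge loss.

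So each of the rates \eqref{c3} and \eqref{c4} was known to be attainable by an estimator built for it. To our knowledge, the following are new: the exact minimax rate of an arbitrary loss on these classes, its attainment for all losses by one adaptive estimator, and the separation in Corollary \ref{examples}(3).

The aim of serving many losses with one predictor is that of omniprediction \cite{GKRSW} and U-calibration \cite{KPST}. Recent work in this area seeks a rate that adapts to the loss \cite{FLMS,LLR,Ucal}. The closest in spirit is \cite{Ucal}, where one online forecaster is within a logarithmic factor of the minimax regret of every proper loss. The benchmark in U-calibration is the best constant prediction. Our benchmark is the Bayes rule in a nonparametric model, and our comparison is up to a constant.

Several of our tools are borrowed. The scheme \eqref{fix}--\eqref{update} is the fixed-point method for \emph{second-guessing experts} of Vovk \cite{Vovk} and of Chernov, Kalnishkan, Zhdanov and Vovk \cite{CKZV}, with a small shrinkage added. The regret bound \eqref{regret} below is essentially theirs. Averaging sequential predictions to bound a Kullback--Leibler risk is standard \cite{YB}. What we add in Theorem \ref{oracle} is the use of clipping networks as experts. When a block encloses $\eta$, the gain from clipping is nonnegative and convex in the prediction, so the bound survives averaging and is local.

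The representation of a loss by the measure $\nu_\ell$ is due to Schervish \cite{Sch}, and the power family in Corollary \ref{examples} appears in \cite{BSS}. Expressing a minimax rate through a modulus follows Donoho and Liu \cite{DL}. Our lower bounds use Assouad's method \cite{As}, and the gap $\J_\phi$ already appears in the lower bound of \cite{ZSZ}.

Finally, networks that approximate H\"older balls with optimal entropy are due to Ou and B\"olcskei \cite{OB} for univariate Lipschitz functions and to Nagler \cite{Na} in general. We claim no new rate in Theorem \ref{global}. We give a separate construction because Theorem \ref{holder} needs a cost that adapts to a subset of the cube. It uses the coding of Taylor coefficients by increments from Kolmogorov and Tikhomirov \cite{KT}, and the squaring network of Yarotsky \cite{Ya}.

\section{Conclusion}\label{concl}

One ReLU network trained with the logistic loss can be minimax optimal for all losses, with no logarithmic factor and no knowledge of the model. We proved this for H\"older balls of radius greater than one and for rich compositional classes, and found the minimax rate in both cases. For compositional classes that are not rich, including those of integer smoothness, a factor of at most $(\log 2n)^\theta$ remains open for some losses. Our network is larger than that of \cite{ZSZ}, although of polynomial size, and its training runs over exponentially many blocks. We do not know whether a penalized empirical risk minimizer can have the same guarantees.

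\appendix

\section{Size of the Estimator}\label{appA}

\begin{thm}\label{size}
There are an absolute constant $C$ and a statistic $\hat f_n\in\FNN(G,N,S,1,\log(2n+3))$ with $G,N,S\le(2nd)^C$ that satisfies \eqref{final}.
\end{thm}

\begin{proof}
Let $\xi=\tau^3/8$. A block in $\mathcal D_n$ has at most $\kappa_n$ parameters. Its Lipschitz constant for the maximum norm is at most $N^{L+1}\le \mathrm e^{\kappa_n}$, where $L$ and $N$ are its depth and width. Hence each $T_b:[0,1]^{d+1}\to[0,1]$, $b\in\mathcal D_n$, is $\mathrm e^{\kappa_n}$-Lipschitz.

Fix $i$ and draw $b_1,\dots,b_M$ independently from $w_i$, where $M=\lceil C\xi^{-2}d\kappa_n\rceil$. Take a $(\xi \mathrm e^{-\kappa_n}/4)$-net of $[0,1]^{d+1}$ with at most $(5\mathrm e^{\kappa_n}/\xi)^{d+1}$ points. By Hoeffding's inequality and a union bound, with positive probability
\[
\Big|\frac1M\sum_{j=1}^MT_{b_j}-\sum_bw_i(b)T_b\Big|
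\]
is at most $\xi/2$ on the net, and so at most $\xi$ everywhere. Choose the first tuple in a fixed enumeration of $\mathcal D_n^M$ with the latter property. This choice is measurable.

Replace the sum in \eqref{fix} by the average over this tuple, and iterate the resulting map $k=\lceil\tau^{-1}\log(8/\tau^2)\rceil$ times from $p=1/2$. The result lies in $\II$ and is within $(1-\tau)^k+\xi/\tau\le\tau^2/4$ of $p_i(x)$. Averaging over $i$ gives a network $\tilde\eta$ with values in $\II$ and $|\tilde\eta-\bar\eta_n|\le\tau^2/4$.

Let $g$ be the piecewise linear interpolant of $\logit$ on $\II$ with $\lceil4/\tau^2\rceil$ equal pieces, and put $\hat f_n=g\circ\tilde\eta$. By monotonicity, $\he(x)$ lies in the same piece as $\tilde\eta(x)$. This gives \eqref{final} and $|\hat f_n|\le\logit(1-\tau/2)=\log(2n+3)$. All sizes are polynomial in $n$ and $d$. The parameters are $O(1/\tau)$, and those larger than one are removed by copying neurons.
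\end{proof}

\section{Approximation Theory of Fully Connected DNNs}\label{appB}

It is convenient to describe blocks by \emph{programs}. A program has $R$ real registers, each initially equal to a coordinate of $(x,\tau)$. A step overwrites one register by $1$, by $\sigma(a)$, or by $\alpha a+\alpha'a'$. Here $a,a'$ are the contents of two different registers and $\alpha,\alpha'\in\{0,\pm\frac12,\pm1\}$. If each register is stored as the pair $(\sigma(a),\sigma(-a))$, a step is one hidden layer. So two registers of a program with $S$ steps are the outputs of a block with
\begin{equation}\label{prog}
\kappa(b)\le C_R\,(S+\log2d),
\end{equation}
where $C_R$ depends only on $R$.

Maxima, minima, and affine maps from a fixed finite list with dyadic rational coefficients take $O(1)$ steps. Multiplication by $2^{\pm j}$ takes $O(j)$ steps. For $y_0\in[0,1]$ put $y_{k+1}=\frac12\big(y_k\wedge(4^{-k}-y_k)\big)$. Then $|y_0^2-(y_0-\sum_{k=1}^jy_k)|\le4^{-j-1}$ \cite[proof of Proposition 2]{Ya}. By polarization and rescaling, a fixed polynomial with integer coefficients can be evaluated on a fixed box to accuracy $2^{-j}$, with $O(1)$ registers and $O(j)$ steps.

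For $E\subset[0,1]^m$, let $N_i(E)$ be the number of closed dyadic subcubes of $[0,1]^m$ of level $i$, that is, of side $2^{-i}$, which meet $E$.

\begin{thm}\label{local}
Let $g\in\mathcal B_r^\beta([0,1]^m)$, $\emptyset\ne E\subset[0,1]^m$ and $L\ge1$. Some program with $C$ registers and at most $C\sum_{i=0}^LN_i(E)$ steps computes a function $\tilde g$ with $|\tilde g-g|\le C2^{-L\beta}$ on $E$. The constant depends only on $(m,\beta,r)$.
\end{thm}

\begin{proof}
The dyadic cubes of levels $0,\dots,L$ that meet $E$ form a tree. For a cube $Q$ of level $i$ with lower corner $x_Q$, put $z_Q=2^i(x-x_Q)$. Let $\mathsf p(a,z)=\sum_{|\alpha|<\beta}a_\alpha z^\alpha$, and write the Taylor polynomial of $g$ at $x_Q$ as $\mathsf p(a_Q^*,z_Q)$. Then $\|a_Q^*\|_\infty\le r$, and
\begin{equation}\label{taylor}
|g(x)-\mathsf p(a^*_Q,z_Q)|\le C2^{-i\beta}\qquad\text{if }x\in[0,1]^m\text{ and }z_Q\in[-1,2]^m.
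\end{equation}

\emph{Coding the coefficients.} A child $Q'$ of $Q$ has $z_{Q'}=2z_Q-e$ for some $e\in\{0,1\}^m$. Define the linear map $S_e$ by $\mathsf p(S_ea,2z-e)=\mathsf p(a,z)$. Both $S_e$ and its inverse have dyadic rational entries. By \eqref{taylor} and the equivalence of norms on polynomials, $\|a^*_{Q'}-S_ea_Q^*\|_\infty\le C2^{-i\beta}$.

Let $\delta_i=2^{-\lceil i\beta\rceil}$. At the root, round $a_Q^*$ to an integer vector $a_Q$. Recursively put $a_{Q'}=S_ea_Q+\delta_{i+1}j_{Q'}$, with an integer vector $j_{Q'}$ chosen so that $\|a_{Q'}-a^*_{Q'}\|_\infty\le\delta_{i+1}$. The triangle inequality gives $\|j_{Q'}\|_\infty\le C$. Therefore the map
\[
(a_Q,z_Q,\delta_i)\mapsto(a_{Q'},z_{Q'},\delta_{i+1})
\]
and its inverse belong to a fixed finite list of affine maps with dyadic rational coefficients. A program can thus walk through the tree in depth-first order, holding $(a_Q,z_Q,\delta_i)$ for the current cube, with $O(1)$ steps per edge. Also, \eqref{taylor} remains true with $a_Q$ in place of $a_Q^*$.

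\emph{Selecting a leaf.} Split the cubes of level $L$ into $5^m$ classes according to $2^Lx_Q$ modulo $5$, and make one walk for each class. Let $M\ge r+2$ be a fixed integer. At a leaf $Q$ of the class, let $\varrho$ be the maximum-norm distance from $z_Q$ to $[0,1]^m$, and let $\chi=\Pi(2-\varrho;0,1)$. Add
\[
\Pi(a_Q;-M\chi,M\chi),\qquad\Pi(z_Q;-M\chi,M\chi),\qquad\sigma(1-\varrho)
\]
to accumulators $A,Z,W$ that start at zero. The clipping is componentwise. For each $x$, at most one leaf of the class has $\chi>0$, so all entries of $A$ and $Z$ lie in $[-M,M]$.

After the walk, evaluate $\mathsf p(A,Z)$ to accuracy $2^{-L\beta}$ in $O(L)$ steps and subtract $M'(1-W)$. Here $M'$ is a fixed integer larger than $r+1+\sup|\mathsf p|$, the supremum being over arguments with entries in $[-M,M]$. Call the result the candidate of the class.

If $W=0$, the candidate is at most $-r\le g(x)$. If $W>0$, then $(A,Z)=(a_Q,z_Q)$ for a leaf with $z_Q\in[-1,2]^m$, so the candidate is at most $g(x)+C2^{-L\beta}$. If $x$ lies in a leaf of the class, then $W=1$ and the candidate is within $C2^{-L\beta}$ of $g(x)$. The maximum $\tilde g$ of the $5^m$ candidates therefore has the required accuracy on $E$. The step count follows because $\sum_{i\le L}N_i(E)>L$.
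\end{proof}

\begin{thm}\label{global}
For $\eta\in\mathcal G$ and $t\in(0,1]$, some program with $C$ registers and at most $Ct^{-\gamma}$ steps computes a function $\tilde\eta$ with $|\tilde\eta-\eta|\le t$ on $[0,1]^d$.
\end{thm}

\begin{proof}
At most $(d_*\vee d_\star)^{q-i}$ components of $h_i$, and at most $(d_*\vee d_\star)^{q+1}$ inputs, influence $\eta$. Compute these components layer by layer. Maxima are computed exactly. Each H\"older component is computed to accuracy $\xi\le 1$ in $C\xi^{-d_*/\beta}$ steps, by Theorem \ref{local} with $E=[0,1]^{d_*}$, and is clipped to $[0,1]$ if $i<q$. Every component is H\"older continuous with exponent $1\wedge\beta$ and constant $C$. The errors thus satisfy $\varepsilon_0\le\xi$ and $\varepsilon_i\le C\varepsilon_{i-1}^{1\wedge\beta}+\xi$, whence $\varepsilon_q\le C\xi^{(1\wedge\beta)^q}$. Choose $\xi$ to make this bound equal to $t$.
\end{proof}

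For the next result we use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $Q\subset\R^d$ is a convex body, $F\subset Q$ has positive measure, and $\pi$ is a polynomial of degree at most $D$, then
\begin{equation}\label{remez}
\sup_Q|\pi|\le\big(4d\vol Q/\vol F\big)^D\sup_F|\pi| .
\end{equation}

\begin{thm}\label{band}
Let $\eta\in\mathcal B^\beta_r([0,1]^d)$, $\gamma=d/\beta$, $D=\lceil\beta\rceil+1$ and $\zeta=1/(\beta D)$. Let $a\le1/4$ be a power of two and let $0<t\le a$. Put $V_a=\vol\{x\in[0,1]^d:a/8\le\eta(x)\le5a\}$. Some program with $C$ registers and at most
\begin{equation}\label{bandcost}
Ct^{-\gamma}\big(V_a+(t/a)^\zeta\big)
\end{equation}
steps computes functions $b^\pm$ such that $b^-\le\eta\le b^+$ wherever $\eta\in[0,1]$, and $b^+-b^-\le t$ wherever $\eta\in[a,2a]$.
\end{thm}

\begin{proof}
Let $E=\{a/2\le\eta\le3a\}$. We first show that
\begin{equation}\label{count}
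N_i(E)\le2^{id}\Big(V_a+C\big(2^{-i}a^{-1/\beta}\big)^{1/D}\Big)\qquad\text{for all }i\ge0.
\end{equation}
Choose $i_0\geq0$ with $2^{-i_0\beta}\asymp a$ such that, on each cube $Q$ of level $i_0$, $\eta$ is within $a/8$ of its Taylor polynomial $\pi_Q$. For $i<i_0$, \eqref{count} follows from $N_i(E)\le2^{id}$.

Let $i\ge i_0$, and let $Q'\subset Q$ be a cube of level $i$ that meets $E$. Then $\pi_Q$ takes a value in $(a/4,4a)$ on $Q'$. If it stays in this range, $Q'$ lies in the set that defines $V_a$. Otherwise $\pi_Q$ is not constant, and $Q'$ contains a zero of $\pi=\pi_Q-a/4$ or of $\pi=\pi_Q-4a$.

For either choice of $\pi$, let $F$ be the union of the level-$i$ subcubes of $Q$ that contain a zero of $\pi$. Equivalence of norms gives $\|\nabla\pi\|\le C2^{i_0}\sup_Q|\pi|$ on $Q$, so $\sup_F|\pi|\le C2^{i_0-i}\sup_Q|\pi|$. By \eqref{remez}, $\vol F\le C2^{(i_0-i)/D}\vol Q$. Summing over $Q$ proves \eqref{count}.

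Let $t'\in(t/4,t/2]$ be a power of two. Apply Theorem \ref{local} with $2^{-L\beta}\asymp t$ and clip the result to $[0,1]$. This gives $g_1$ with $|g_1-\eta|\le t'$ on $E$; take $g_1=0$ if $E$ is empty. Since $d>1/D$, the bounds \eqref{count} sum geometrically, and the number of steps is at most \eqref{bandcost}. Theorem \ref{global} gives $g_0$ with $|g_0-\eta|\le a/8$ everywhere, in $Ca^{-\gamma}$ steps. Put
\[
\vartheta=\frac4a\dist\big(g_0,[7a/8,17a/8]\big),\qquad b^\pm=g_1\pm(t'+\vartheta).
\]
Then $\vartheta=0$ where $\eta\in[a,2a]$, and $\vartheta\ge1$ outside $E$. This proves the two properties of $b^\pm$. The additional $C(a^{-\gamma}+\log(1/t))$ steps are at most $Ct^{-\gamma}(t/a)^\zeta$, because $\zeta\le\gamma/2$.
\end{proof}

\section{Proofs of Results in the Main Body}\label{appC}

\subsection{Proofs of Some Properties of the Jensen Gap}

The function $H_\ell$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. For $I=[m-h,m+h]$ define the tent $\Lambda_I(u)=\sigma(h-|u-m|)$, and put $v_I=m(1-m)\ge|I|/4$. Integration by parts gives
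\begin{equation}\label{tent}
\J_\ell(I)=\int\Lambda_I\,\mathrm d\nu_\ell,\qquad\text{and}\qquad \mathrm d\nu_\phi=\frac{\mathrm du}{u(1-u)}.
\end{equation}
In particular, $\J_\ell$ is monotone under inclusion. For the logistic loss,
\begin{equation}\label{Jphi}
\J_\phi(I)=\kl(m-h,m)+\kl(m+h,m)\le2h^2/v_I\le2|I|.
\end{equation}
For $u\in I$ we have $v_I\Lambda_I(u)/(2h)\le u(1-u)\le4v_I$. Hence, for each fixed $\alpha\in[0,2)$,
\begin{equation}\label{power}
\int\frac{\Lambda_I(u)}{(u(1-u))^\alpha}\,\mathrm du\asymp\frac{|I|^2}{v_I^\alpha},\qquad\text{and so}\qquad\rho(I)\asymp\frac{n|I|^{2+\gamma}}{v_I}.
\end{equation}
The \emph{halves} of $I$ are $I'=[m-h,m]$, $I''=[m-h/2,m+h/2]$ and $I'''=[m,m+h]$. They satisfy
\begin{equation}\label{halve}
\Lambda_I=\Lambda_{I'}+2\Lambda_{I''}+\Lambda_{I'''},
\end{equation}
and the value of $\rho$ on each half lies between $c\rho(I)$ and $2^{-\gamma}\rho(I)$.

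\begin{lem}\label{moduli}
Inequality \eqref{compare} holds, and every interval satisfies
\begin{equation}\label{m1}
\J_\ell(I)\le C\omega_n(\ell)\big(1+\rho(I)^\theta\big).
\end{equation}
Moreover, there are numbers $A_i\ge0$ with $\sum_{i\ge0}A_i\le\Omega_n(\ell)$ such that
\begin{equation}\label{m2}
\J_\ell(I)\le\Omega_n(\ell)+A_i\rho(I)\qquad\text{whenever $I$ has scale $i$}.
\end{equation}
\end{lem}

\begin{proof}
Inequality \eqref{m1} is clear if $\rho(I)\le1$. Otherwise apply \eqref{halve} to $I$, and again to every piece with $\rho>1$. This ends with a finite sum $\Lambda_I=\sum_{k=1}^M\Lambda_{I_k}$, with repetitions, in which $c\le\rho(I_k)\le1$. By \eqref{power}, the integral of a tent against $(n/(u(1-u)))^\theta\mathrm du$ has the order of $\rho^\theta$ on its interval. Thus $M\le C\rho(I)^\theta$. By \eqref{tent}, $\J_\ell(I)\le M\omega_n(\ell)$, which proves \eqref{m1}.

The first inequality in \eqref{compare} follows by using one interval with weight one. For the second, take a family as in \eqref{Omega}. The intervals with $\rho\le1$ contribute at most $\omega_n(\ell)$. The others have $2n|I_i|^{1+\gamma}>1$ by \eqref{Jphi}, so there are at most $C\log2n$ of them. By \eqref{m1} and H\"older's inequality, they contribute at most $C\omega_n(\ell)\sum\mu_i^{1-\theta}\le C\omega_n(\ell)(\log2n)^\theta$.

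Let $A_i$ be the supremum of $\J_\ell(I)/\rho(I)$ over the intervals of scale $i$ with $\J_\ell(I)>\Omega_n(\ell)$, or zero if there are none. Then \eqref{m2} holds. Take finitely many such intervals $I_i$ of different scales, and put $\mu_i=1/\rho(I_i)$. If $\sum\mu_i>1$, the normalized weights would be admissible in \eqref{Omega} and would give a value above $\Omega_n(\ell)$. Hence $\sum\mu_i\le1$, and so $\sum\J_\ell(I_i)/\rho(I_i)\le\Omega_n(\ell)$. Taking suprema gives $\sum A_i\le\Omega_n(\ell)$.
\end{proof}

For $s\in[0,1]$ and $p\in(0,1)$, define
\[
D_\ell(s,p):=\int_{[s\wedge p,\,s\vee p]}|u-s|\,\mathrm d\nu_\ell(u),\qquad U(s,p):=\frac{|p-s|^2}{s(1-s)+|p-s|}.
\]
The affine function $L_\ell(\cdot,z_\ell(p))$ supports $H_\ell$ at $p$, so its slope $k$ lies between the one-sided derivatives of $H_\ell$ at $p$. For $s<p$ this gives
\begin{equation}\label{regD}
L_\ell(s,z_\ell(p))-H_\ell(s)=\int_s^p(H_\ell'(u)-k)\,\mathrm du\le\int_s^p\nu_\ell((u,p])\,\mathrm du=D_\ell(s,p).
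\end{equation}
The same bound holds for $s\geq p$ by symmetry. For fixed $s$, the quantity $U$ increases with $|p-s|$. Since $u(1-u)\le s(1-s)+|p-s|$ for $u$ between $s$ and $p$, \eqref{kl} gives
\begin{equation}\label{U}
U(s,p)\le|p-s|\wedge2\kl(s,p).
\end{equation}

\begin{lem}\label{tents}
Let $\delta\in(0,1/2)$, $p\in[\delta,1-\delta]$, $s\in[0,1]\setminus\{p\}$ and $U=U(s,p)$. There are intervals $I_0,\dots,I_{k_0}$ such that $D_\ell(s,p)\le\sum_{k=0}^{k_0}2^k\J_\ell(I_k)$ and
\[
|I_k|=2^{-k}|I_0|,\qquad|I_0|\le2|p-s|,\qquad2^k\J_\phi(I_k)\le16U,\qquad\sum_{k=0}^{k_0}2^k\le1+\frac{16U}\delta .
\]
\end{lem}

\begin{proof}
By symmetry assume $e:=p-s>0$.

If $p+e\le1$, take $k_0=0$ and $I_0=[s,p+e]$. Then $\Lambda_{I_0}(u)=u-s$ on $[s,p]$. Both $s(1-s)$ and $e$ are at most $2p(1-p)$, so \eqref{Jphi} gives $\J_\phi(I_0)\le8U$.

If $p+e>1$, put $a=1-s$. Then $e\le a<2e$, and so $U\ge a/8$. Let $I_k=[1-2^{-k}a,1]$, and let $k_0$ be the least integer with $2^{-k_0-1}a\le1-p$. The function $\sum_{k=0}^{k_0}2^k\Lambda_{I_k}(u)$ equals $u-s$ at the points $u=1-2^{-j}a$, $0\le j\le k_0+1$, and is affine between them. It therefore equals $u-s$ on $[s,p]$. By \eqref{Jphi}, $2^k\J_\phi(I_k)\le2a\le16U$. Finally $2^{-k_0}a>1-p\ge\delta$, so $\sum2^k\le2a/\delta\le16U/\delta$.

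In both cases the bound on $D_\ell$ follows from \eqref{tent}.
\end{proof}

\subsection{Proof of Theorem \ref{oracle}}

\begin{proof}
If $b\notin\mathcal D_n$, then $\psi\le\log(2/\tau)<\kappa(b)/(n+1)$ and \eqref{or1} is trivial. So let $b\in\mathcal D_n$. For the analysis only, add an independent observation $(X_{n+1},Y_{n+1})$ and perform \eqref{update} once more.

Write $M_p(1)=p$ and $M_p(-1)=1-p$, so that $\exp(-\phi(y\logit p))=M_p(y)$. By \eqref{fix},
\[
M_{p_i(X_i)}(Y_i)=\tau/2+(1-\tau)Z_i\ge(1-\tau)Z_i .
\]
Multiply the updates \eqref{update} and use $w_{n+2}(b)\le1$ to get
\begin{equation}\label{regret}
\sum_{i=1}^{n+1}\log\frac{M_{T_b(X_i,p_i(X_i))}(Y_i)}{M_{p_i(X_i)}(Y_i)}\le\kappa(b)+(n+1)\log\frac1{1-\tau}\le\kappa(b)+1 .
\end{equation}
Each summand is bounded above, and $p_i$ depends only on the first $i-1$ observations. The expectation of the $i$-th summand is therefore
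\[
\E\big[\kl(\eta,p_i)-\kl(\eta,T_b(X,p_i(X)))\big]\ge\E\,\psi(X,p_i(X)).
\]
Jensen's inequality gives $\E\,\psi(X,\bar\eta_n(X))\le(\kappa(b)+1)/(n+1)$. By \eqref{final} and the Lipschitz bound, replacing $\bar\eta_n$ by $\he$ adds at most $\tau$. This proves \eqref{or1}.

Now suppose $b^-\le\eta\le b^+$, and take $\psi(x,p)=\kl(\eta(x),p)-\kl(\eta(x),T_b(x,p))$, set to zero on the exceptional null set. The point $T_b(x,p)$ lies between $\eta(x)$ and $p$, so $0\le\psi\le\log(2/\tau)$. Apart from two points,
\[
\partial_p\psi(x,p)=\frac{p-\eta(x)}{p(1-p)}\,\one\{p\notin[b^-(x),b^+(x)]\}.
\]
This is nondecreasing in $p$ and bounded by $2/\tau$ in absolute value on $\II$, so \eqref{or1} applies. If $|p-\eta|\ge2(b^+-b^-)$, then $|T_b-\eta|\le|p-\eta|/2$. Convexity of $\kl(\eta,\cdot)$ then gives $\psi\ge\frac12\kl(\eta,p)$, and \eqref{or2} follows.
\end{proof}

\subsection{Proof of Theorem \ref{holder} and Theorem \ref{comp}}

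We first prove the bounds that do not involve a general loss. They apply to $\HH$ as well, since it is contained in a compositional model with $q=0$ and $d_*=d$.

\begin{proof}[Proof of \eqref{c2}, \eqref{c3} and \eqref{c4}]
Let $t'\in(t/8,t/4]$ be a power of two, and take $\tilde\eta$ from Theorem \ref{global} with accuracy $t'$. By \eqref{prog}, the block $b^\pm=\tilde\eta\pm t'$ has $\kappa(b)\le C(t^{-\gamma}+\log2d)$. It encloses $\eta$, and $2(b^+-b^-)\le t$. So \eqref{or2} gives \eqref{c2}.

Next take $b^-=b^+=g:=\Pi(\tilde\eta;t',1-t')$. Then $|g-\eta|\le t'$ and $\kl(\eta,g)\le2t'$, $P_X$-a.s. Apply \eqref{or1} with $\psi=\kl(\eta,p)-2t'$ and $t=n^{-1/(1+\gamma)}$ to obtain \eqref{c3}.

The excess misclassification error is the integral of $|2\eta-1|$ over the set where $\operatorname{sgn}\hat f_n\ne\operatorname{sgn}(2\eta-1)$. On this set $|\he-\eta|\ge|2\eta-1|/2$, and so $\kl(\eta,\he)\ge|2\eta-1|^2/2$. Let $t\le t_1\wedge\frac12$. Splitting according to whether $|2\eta-1|\le t$ and using \eqref{c2}, we get
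\[
\E\,\mathcal E_P(\hat f_n)\le c_1t^{s+1}+\frac2t\,\E\big[\kl(\eta,\he)\one\{|\he-\eta|>t/2\}\big]\le c_1t^{s+1}+C\,\frac{t^{-\gamma}+\log2d}{nt}.
\]
We may assume $\log2d\le n$. The choice $t=(t_1\wedge\frac12)\big(n^{-1/(s+2+\gamma)}\vee(\log(2d)/n)^{1/(s+2)}\big)$ gives \eqref{c4}. For $s=\infty$ this means $t=t_1\wedge\frac12$ and $t^{s+1}=0$.
\end{proof}

\begin{proof}[Proof of \eqref{h2}]
Put $m=n/\lambda$, $e=|\he-\eta|$ and $U=U(\eta,\he)$. The event in question is
\[
\mathcal A=\{me^{2+\gamma}>\eta(1-\eta)+e\}.
\]
It is empty if $m<1$, so assume $m\ge1$. On $\mathcal A$ we have $e>\varepsilon:=m^{-1/(1+\gamma)}$.

On $\mathcal A\cap\{\eta\wedge(1-\eta)\le2\varepsilon\}$ we have $U\ge\varepsilon/3$. By \eqref{U}, \eqref{c2} and Markov's inequality, this event has probability at most $C\varepsilon^{-1-\gamma}/n=C/\lambda$.

Let $a\in[\varepsilon,1/4]$ be a power of two, and put $t_a=(a/(2m))^{1/(2+\gamma)}$. Then
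\begin{equation}\label{ta}
t_a/a\le(\varepsilon/a)^{(1+\gamma)/(2+\gamma)}\le1.
\end{equation}
On $\mathcal A\cap\{a\le\eta\le2a\}$ we have $e>t_a$, and hence $U\ge t_a^2/(3a)=t_a^{-\gamma}/(6m)$. Take the block $b$ of Theorem \ref{band} with $t=t_a/2$. By \eqref{U}, \eqref{or2} and \eqref{prog},
\[
\mathbb P(\mathcal A,\ a\le\eta\le2a)\le12\,m\,t_a^\gamma\,\frac{2\kappa(b)+4}{n+1}\le\frac C\lambda\big(V_a+(t_a/a)^\zeta\big).
\]
A number belongs to $[a/8,5a]$ for at most six powers of two $a$, so $\sum_aV_a\le6$. By \eqref{ta}, $\sum_a(t_a/a)^\zeta\le C$. Thus $\mathbb P(\mathcal A,\ 2\varepsilon<\eta\le1/2)\le C/\lambda$.

For the range $1/2\le\eta<1-2\varepsilon$, apply Theorem \ref{band} to $1-\eta\in\mathcal B^\beta_{r+1}([0,1]^d)$ and use the block $(1-b^+,1-b^-)$ in the same way.
\end{proof}

A loss may be very sensitive to predictions near $0$ or $1$. The next lemma shows that the network needs no truncation tuned to $\gamma$ to deal with this. From now on put
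\[
\delta=\tfrac18n^{-1/(1+\gamma)},\qquad p^*=\Pi(\he;\delta,1-\delta).
\]

\begin{lem}\label{trunc}
For every $P$ and $\ell$, $\ \E\,\mathcal E^\ell_P(z_\ell\circ\he)\le\E\,D_\ell(\eta,p^*)+C\log(2d)\,\omega_n(\ell)$.
\end{lem}

\begin{proof}
By \eqref{regD}, the left side is at most $\E\,D_\ell(\eta,\he)$. By the definition of $D_\ell$,
\[
D_\ell(\eta,\he)\le D_\ell(\eta,p^*)+\int_{(0,\delta)}\eta\,\one\{\he\le u\}\,\mathrm d\nu_\ell(u)+\int_{(1-\delta,1)}(1-\eta)\,\one\{\he\ge u\}\,\mathrm d\nu_\ell(u).
\]
We claim that
\begin{equation}\label{calib}
\E\big[\eta\,\one\{\he\le u\}\big]\le C\log(2d)\,u\qquad\text{for }0<u<\delta.
\end{equation}
The left side vanishes if $u<\tau/2$. Otherwise choose $j\ge0$ with $u':=2^j\tau\in[2u,4u)$, so that $u'<1/2$. Since $\tau$ is available as an input, there is a block with $b^-=u'$, $b^+=1$ and $\kappa(b)\le C(j+\log2d)$. For this block,
\[
\kl(\eta,p)-\kl(\eta,p\vee u')\ge\eta\,\sigma\big(\log(u'/p)\big)-2u'=:\psi .
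\]
The function $\psi$ satisfies the assumptions of Theorem \ref{oracle}. Hence
\[
(\log2)\,\E\big[\eta\,\one\{\he\le u\}\big]\le2u'+C(j+\log2d)\tau\le C\log(2d)\,u',
\]
which proves \eqref{calib}.

By Tonelli's theorem, the first integral has expectation at most
\[
C\log(2d)\int_{(0,\delta)}u\,\mathrm d\nu_\ell(u)\le C\log(2d)\,\J_\ell([0,2\delta]).
\]
By \eqref{Jphi}, $\rho([0,2\delta])\le2n(2\delta)^{1+\gamma}\le1$, so $\J_\ell([0,2\delta])\le\omega_n(\ell)$. The second integral is treated in the same way, with $b^-=0$ and $b^+=1-u'$.
\end{proof}

\begin{proof}[Proof of \eqref{h1} and \eqref{c1}]
By Lemma \ref{trunc} and \eqref{compare}, it is enough to bound $\E\,D_\ell(\eta,p^*)$. Write $e=|p^*-\eta|$, $U=U(\eta,p^*)$ and $R=ne^\gamma U$. Clipping gives
\begin{equation}\label{clip}
e\le|\he-\eta|\quad\text{or}\quad e\le\delta .
\end{equation}
If $e=0$, then $D_\ell(\eta,p^*)=0$. Otherwise let $I_k$ be the intervals of Lemma \ref{tents} for the pair $(\eta,p^*)$.

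Let $P\in\HH$. We have $\rho(I_k)\le C2^{-k(1+\gamma)}R$. Since $(1+\gamma)\theta>1$, \eqref{m1} gives
\[
D_\ell(\eta,p^*)\le C\omega_n(\ell)\sum_{k=0}^{k_0}2^k\big(1+2^{-k(1+\gamma)\theta}R^\theta\big)\le C\omega_n(\ell)\big(1+U/\delta+R^\theta\big).
\]
From $U\le e$ we get $U/\delta\le8R^{1/(1+\gamma)}\le8(1+R^\theta)$. If $e\le\delta$, then $R\le1$. So \eqref{clip} and \eqref{h2} show that $\mathbb P(R>\lambda)\le C/\lambda$ for $\lambda\ge1$. As $\theta<1$, it follows that $\E R^\theta\le C$. This proves \eqref{h1}.

Let $P\in\HC$. The intervals $I_k$ have different scales. If $I_k$ has scale $i$, then $e>2^{-i-2}$ and $2^k\rho(I_k)\le16\,n2^{-i\gamma}U$. By \eqref{m2},
\begin{equation}\label{last}
D_\ell(\eta,p^*)\le\Omega_n(\ell)\Big(1+\frac{16U}\delta\Big)+16\,n\sum_{i\ge0}A_i2^{-i\gamma}\,U\,\one\{e>2^{-i-2}\}.
\end{equation}
By \eqref{clip}, \eqref{U} and \eqref{c2}, for $t\in(0,1]$,
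\[
\E[U\one\{e>t\}]\le2\E\big[\kl(\eta,\he)\one\{|\he-\eta|>t\}\big]+\delta\one\{\delta>t\}\le C\log(2d)\,\frac{t^{-\gamma}}n .
\]
Taking $t=\delta$ also gives $\E U\le C\log(2d)\,\delta$. Insert these bounds in \eqref{last} and use $\sum A_i\le\Omega_n(\ell)$. This proves \eqref{c1}.
\end{proof}

\subsection{Proof of Theorem \ref{lower} and Corollary \ref{examples}}

A function class \emph{shatters} a list of intervals $I_1,\dots,I_M$ if there are distinct points $x_0,\dots,x_M$ and a number $p_0\in[0,1]$ with the following property. For every choice of one endpoint of each $I_k$, some function in the class takes the chosen value at each $x_k$, $k\geq1$, and the value $p_0$ at $x_0$.

\begin{lem}\label{assouad}
Suppose that the function class defining $\mathcal H$ shatters $I_1,\dots,I_M$. If $m_k\ge0$, $\sum m_k\le1$ and $nm_k\J_\phi(I_k)\le1/4$ for all $k$, then $\mathfrak M_n(\ell,\mathcal H)\ge\frac14\sum_km_k\J_\ell(I_k)$.
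\end{lem}

\begin{proof}
Let $P_X$ put mass $m_k$ at $x_k$ and the rest at $x_0$. The choices of endpoints give $2^M$ distributions in $\mathcal H$. Let $P,P'$ be two of them that differ only at $x_k$, and let $\bar P=(P+P')/2$. By \eqref{Jphi}, $\mathrm{KL}(P\|\bar P)+\mathrm{KL}(P'\|\bar P)=m_k\J_\phi(I_k)$. By Pinsker's inequality and the triangle inequality, the total variation distance between $P^{\otimes n}$ and $P'^{\otimes n}$ is at most $\sqrt{nm_k\J_\phi(I_k)}\le1/2$.

For every $z$, the two nonnegative numbers $L_\ell(s,z)-H_\ell(s)$ at the endpoints $s$ of $I_k$ sum to at least $\J_\ell(I_k)$. So the expected pointwise excess loss of any estimator at $x_k$, averaged over $P$ and $P'$, is at least $\J_\ell(I_k)/4$. Average over all such pairs, multiply by $m_k$, and sum over $k$.
\end{proof}

\begin{lem}\label{shatter}
Let $r>1$. There is an integer $i_0$, depending only on $(q,d_*,\beta,r)$, with the following property. Let $(I_i)$ be intervals indexed by a finite set of nonnegative integers, with $|I_i|\le2^{-i-i_0}$. Suppose that there is only one index, or that the model is rich. Then $\mathcal G$ shatters the list that contains $\lceil2^{i\gamma}\rceil$ copies of each $I_i$, using no maximum functions.
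\end{lem}

\begin{proof}
Put $k=\lceil\beta\rceil$, $m=2k+1$ and $\beta_*=\beta(1\wedge\beta)^q$. For $s\ge1$ let $\varepsilon_s=m^{-s}$ and $\mathcal Y_s=(m\varepsilon_s\Z)^{d_*}\cap[0,1)^{d_*}$. Let $\Psi(x)=\prod_{l=1}^{d_*}\sigma(x_l(2-x_l))^k$. Consider finite sums
\[
g(x)=\sum_s\sum_{y\in\mathcal Y_s}\alpha_{s,y}\,\Psi\Big(\frac{x-y}{\varepsilon_s}\Big),\qquad0\le\alpha_{s,y}\le\varepsilon_s^\beta .
\]
The bumps of one level $s$ have disjoint supports and vanish on $(m\varepsilon_s\Z)^{d_*}$. The bump $(s,y)$ equals one at its center $y+\varepsilon_s(1,\dots,1)$.

The sum over level $s$ has derivatives of order $j\le k-1$ bounded by $C\varepsilon_s^{\beta-j}$. Its derivatives of order $k-1$ are $C\varepsilon_s^{\beta-k}$-Lipschitz. With $\beta'=\beta-k+1\in(0,1]$, the increments of the derivatives of $g$ of order $k-1$ over a distance $h$ are thus at most
\[
C\sum_s\big(\varepsilon_s^{\beta'}\wedge h\,\varepsilon_s^{\beta'-1}\big).
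\]
This is at most $Ch^{\beta'}$ if only one level is used, or if $\beta'<1$. In both cases the H\"older norm of $g$ is at most $C$.

Fix numbers $a_{s,y}\in[0,1]$. We will attach a point of $[0,1]^d$ to each pair $(s,y)$. For arbitrary $\Delta_{s,y}\in[0,c_0\varepsilon_s^{\beta_*}]$, we will then find a member of $\mathcal G$ that equals $a_{s,y}+\Delta_{s,y}$ at these points, and whose value at $x_0=0$ lies in $[0,1]$ and does not depend on the $\Delta_{s,y}$. In this proof $c_0,\dots,c_3$ are small positive constants, and all unused coordinates and components are zero.

\emph{Case I: one level $s$ and a common value $a_{s,y}=a$.} Let $r'=((r-1)\wedge1)/2$. The map $h_0$ computes $c_1g$, of norm at most $r'$. Each later map applies $v\mapsto r'v^{1\wedge\beta}$, of norm at most $2r'$, and $a$ is added in $h_q$. All norms are at most $1+2r'\le r$. The composition is $a+c_2g^{(1\wedge\beta)^q}$, and the centers of the bumps serve as the points.

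\emph{Case II: a rich model with $\beta>1$.} Use the inputs $\xi_0,\dots,\xi_m,a\in[0,1]$ and $x'\in[0,1]^{d_*-1}$. The map $h_0$ copies $a$ and computes the $m+1$ numbers
\[
\tfrac12+c_1(-1)^{j+1}\tbinom mj\,g(\xi_j,x')\in[0,1],\qquad0\le j\le m.
\]
The next $m$ maps form their mean, by one convex combination of two variables at a time, and copy the other components. Further maps only copy, and $h_q$ returns $a$ plus the mean minus $\frac12$. Richness provides enough inputs, components and maps, and all norms are at most $3$. The composition is
\[
a+\frac{c_1}{m+1}\sum_{j=0}^m(-1)^{j+1}\binom mj g(\xi_j,x').
\]
Attach to $(s,y)$ the point with $\xi_j=y_1+j\varepsilon_s$, $x'=(y_2+\varepsilon_s,\dots,y_{d_*}+\varepsilon_s)$ and $a=a_{s,y}$. The bumps of levels above $s$ vanish at all the points $(\xi_j,x')$. Those of levels below $s$ are polynomials of degree at most $2k<m$ in the first variable on $[\xi_0,\xi_m]$, so the difference of order $m$ annihilates them. At level $s$, only the bump $(s,y)$ contributes, and only for $j=1$. The value is therefore $a_{s,y}+c_1m\alpha_{s,y}/(m+1)$, as required. The value at $0$ is $0$.

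\emph{Case III: a rich model with $\beta<1$.} Choose $c_1\le 1$ so that $c_1g$ has norm at most one, and put $\lambda_s=c_1\varepsilon_s^\beta/2$. Define $\Gamma(u,\lambda_s)=\dist(u,2\lambda_s\Z)$ and $\Gamma(u,0)=0$. This function is $1$-Lipschitz in $u$, it satisfies $0\le\Gamma(u,\lambda)\le\lambda$, and the $\lambda_s$ decrease geometrically. So it is $C$-Lipschitz, and it extends to a $C$-Lipschitz map $[0,1]^2\to[0,1]$.

Use the inputs $x\in[0,1]^{d_*}$ and $\lambda,a\in[0,1]$. Let $h_0=(c_1g(x),\lambda,a)$ and $h_1(u,\lambda,a)=(c_2\Gamma(u,\lambda)^\beta,a)$. Let $h_i(v,a)=(v^\beta/2,a)$ for $1<i<q$, and $h_q(v,a)=a+v^\beta/2$. All norms are at most $3$, and the composition is
\[
a+c_3\,\Gamma(c_1g(x),\lambda)^{\beta^q}.
\]
Attach to $(s,y)$ the point where $x$ is the center of its bump, $\lambda=\lambda_s$ and $a=a_{s,y}$. There $c_1g(x)$ equals $c_1\alpha_{s,y}$ plus a contribution from the levels below $s$. As $c_1\alpha_{s,y}$ runs over $[0,2\lambda_s]$, $\Gamma$ takes every value in $[0,\lambda_s]$. Choosing the coefficients level by level gives the required values. The value at $0$ is $0$.

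It remains to assign intervals to pairs. Let $s(i)$ be the largest $s$ with $c_0\varepsilon_s^{\beta_*}\ge2^{-i-i_0}$, which is at least one for large $i_0$. Then $\#\mathcal Y_{s(i)}\ge c2^{(i+i_0)\gamma}$, and each level equals $s(i)$ for at most $C$ indices $i$. Here $c$ and $C$ do not depend on $i_0$. For large $i_0$ we can therefore give each index $i$ its own $\lceil2^{i\gamma}\rceil$ pairs $(s(i),y)$. For these pairs let $a_{s,y}$ be the left endpoint of $I_i$, and let $\Delta_{s,y}\in\{0,|I_i|\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take a family $(I_i,\mu_i)$ as in \eqref{Omega}. For part (1), take a single interval with $\rho\le1$ and weight one. Applying \eqref{halve} $i_0$ times gives intervals $I_i'\subset I_i$ with $|I_i'|\le2^{-i-i_0}$ and $\J_\ell(I_i')\ge4^{-i_0}\J_\ell(I_i)$. Lemma \ref{shatter} applies to them. With $q=0$ and $d_*=d$, it also covers the H\"older ball.

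Give each copy of $I_i'$ the mass
\[
\frac{\mu_i}{2^{2+\gamma}\lceil2^{i\gamma}\rceil}\le\frac{\mu_i|I_i|^\gamma}4 .
\]
Since $\J_\phi(I_i')\le\J_\phi(I_i)$ and $\mu_i\rho(I_i)\le1$, Lemma \ref{assouad} gives
\[
\mathfrak M_n(\ell,\mathcal H)\ge2^{-4-\gamma}\,4^{-i_0}\sum_i\mu_i\J_\ell(I_i).
\]
Taking the supremum proves both parts.
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
By Theorems \ref{holder}--\ref{lower}, in cases (1) and (2) it is enough to bound $\omega_n(\ell)$ from below and $\Omega_n(\ell)$ from above.

(1) Here $\J_\ell(I)=\Lambda_I(p_0)\le2v$. Put $t=(v/n)^{1/(2+\gamma)}$. By \eqref{power}, the interval centered at $p_0$ of length $c(v\wedge t)$ has $\rho\le1$. Thus $\omega_n(\ell)\gtrsim v\wedge t$.

In \eqref{Omega}, the terms with $h_i:=\Lambda_{I_i}(p_0)\le t$ sum to at most $t$. For the others, $I_i\supset[p_0-h_i,p_0+h_i]$ gives $|I_i|>t$ and $\J_\phi(I_i)\gtrsim h_i^2/v$. Hence $\mu_ih_i\lesssim v/(nt|I_i|^\gamma)$. These terms sum to $O(v/(nt^{1+\gamma}))=O(t)$, so $\Omega_n(\ell)\lesssim v\wedge t$.

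(2) Put $\varepsilon=n^{-1/(1+\gamma)}$ and $t=n^{-1/(2+\gamma)}$. The intervals $[0,c\varepsilon]$ and $[\frac12-ct,\frac12+ct]$ show that $\omega_n(\ell)\gtrsim\varepsilon^{2-\alpha}\vee t^2$.

By \eqref{power}, a term of \eqref{Omega} with an interval $I$ of length $h$ is at most $C(1\wedge\rho(I)^{-1})h^2v_I^{-\alpha}$, where $h/4\le v_I\le1$. Up to a constant, this is at most
\[
\begin{cases}
h^{2-\alpha}&\text{if }h\le\varepsilon,\\
h^{1-\alpha-\gamma}/n&\text{if }h>\varepsilon\text{ and }\alpha\ge1,\\
n^{-\alpha}h^{2-\alpha(2+\gamma)}&\text{if }\varepsilon<h\le t\text{ and }\alpha<1,\\
h^{-\gamma}/n&\text{if }h>t\text{ and }\alpha<1.
\end{cases}
\]
The third line uses $1\wedge\rho^{-1}\le\rho^{-\alpha}$. As $\alpha\ne\theta$, each line sums geometrically over the scales. The values at $h=\varepsilon$ are $\varepsilon^{2-\alpha}$, and those of the last two lines at $h=t$ are $t^2$. Hence $\Omega_n(\ell)\lesssim\varepsilon^{2-\alpha}\vee t^2$.

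(3) Now $\J_\ell(I)\asymp(\rho(I)/n)^\theta$. So $\omega_n(\ell)\asymp n^{-\theta}$, and \eqref{compare} gives $\Omega_n(\ell)\lesssim(\log n/n)^\theta$. For the converse we may take $n$ large. Put $M=\log n$. There are $\asymp M$ indices $i$ for which
\[
2^{-i}\le n2^{-i(2+\gamma)}/M\le1/4 .
\]
For each of them, choose an interval $I_i$ of length $2^{-i}$ with $v_{I_i}=n2^{-i(2+\gamma)}/M$. Then $\rho(I_i)\asymp M$, and the weights $\mu_i=c/M$ give $\Omega_n(\ell)\gtrsim(M/n)^\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{erm}}

\begin{proof}
Let $n$ be large and $m=\lfloor N/2\rfloor$. Let $P_X$ be uniform on the points $x_j=(j/m,0,\dots,0)$, $1\le j\le m$, and let $\eta\equiv\frac12+\frac12\sqrt{m/n}$. This distribution belongs to $\mathcal H$.

Any values in $[-F,F]$ at these points are taken by a function
\[
f(x)=\sum_{j=0}^{m-1}a_j\,\sigma\big((x)_1-j/m\big),
\]
where $(x)_1$ is the first coordinate, $|f|\le F$ on $[0,1]^d$, and $|a_j|\le4mF\le m^2$. Two hidden layers with parameters bounded by one compute $\sigma(\pm f/m^2)$. Copying each of these two neurons $m$ times and summing multiplies it by $m$, and doing this twice recovers $f$. The network has bounded depth, width at most $2m$ and $O(m)$ nonzero parameters. So $f\in\FNN(G,N,S,B,F)$.

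Consequently, $\hat f_n^{\mathbf{FNN}}$ minimizes the empirical logistic risk over $[-F,F]$ at each $x_j$ separately. In particular, it is negative at $x_j$ whenever $\sum_iY_i\one\{X_i=x_j\}<0$. This sum has i.i.d.\ bounded terms, mean $\sqrt{n/m}$, and variance $(1+o(1))n/m\to\infty$. By the Lindeberg central limit theorem, it is negative with probability tending to $\Phi(-1)>0$, where $\Phi$ is the standard normal distribution function. Therefore
\[
\E\,\mathcal E_P(\hat f_n^{\mathbf{FNN}})\ge(\Phi(-1)-o(1))\sqrt{m/n}.
\]
The right side has order $n^{-\frac1{2+2\gamma}}(\log n)^{-\frac{5\gamma}{2+2\gamma}}$, and $\frac{5\gamma}{2+2\gamma}<\frac52$.
\end{proof}

\end{document}
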